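\documentclass[10pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{claim}{Claim}

\newcommand{\E}{\mathcal{E}}
\newcommand{\raw}{\mathcal{E}^{raw}}
\newcommand{\first}{x^{(1)}}
\newcommand{\second}{x^{(2)}}
\newcommand{\stump}[5]{%
\begin{scope}[shift={(#1,0)}]
  \node[draw,rounded corners] (r) at (0,0) {$#2<1$};
  \node[draw,rounded corners] (y) at (-0.65,-1.3) {$#3$};
  \node[draw,rounded corners] (n) at (0.65,-1.3) {$#4$};
  \draw[->] (r) -- node[left] {\scriptsize yes} (y);
  \draw[->] (r) -- node[right] {\scriptsize no} (n);
  \node at (0,-2) {#5};
\end{scope}}

\title{A One-Step Hardness Proof for Sensitivity of Decision Stump Ensembles}
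\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree ensemble is sensitive to a feature if changing that feature alone can
reverse a prediction. Varshney et al.\ (2026) proved that this property is
NP-hard to decide, already for trees of depth 1. Their proof, like the earlier
ones for linear classifiers and voting games, quotes the hardness of a
subset-sum problem, which is where most of the work lies. We give a short proof
that starts from 3-SAT and uses no intermediate problem. One formula defines the
ensemble, and one geometric sum shows that the reduction is correct. The
argument covers every depth and every attainable confidence gap.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When a decision tree ensemble is used to approve loans or screen patients, one
would like to know whether a protected attribute can, by itself, determine an
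outcome. The \emph{feature sensitivity problem} makes this precise. Given an
ensemble and a set $F$ of features, it asks for two inputs that agree outside
$F$ and receive opposite predictions, each with a prescribed confidence.

\citet{ahmad} proved the problem NP-hard for depth at least 3 by a reduction
from 3-SAT. A tree of depth 1, or \emph{stump}, reads only one variable and so
cannot evaluate a clause. To reach depth 1, \citet[Theorem~3.2]{varshney} turned
to Subset Sum. But the output of a stump ensemble on Boolean features is already
a subset sum, up to a constant. Their reduction therefore translates between two
very similar problems, and the reason for hardness stays inside the quoted
theorem.

We show that the detour can be dropped. We give each clause a score that can be
made zero exactly when the clause is true, and we weight the scores so that the
last nonzero one dictates the prediction. The sensitive feature gets the least
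weight, so it matters only when all the scores are zero. In summary:
\begin{itemize}
  \item We prove the hardness theorem of \citet{varshney}, for every depth and
  every gap $0\le g<1/2$, quoting only the NP-hardness of 3-SAT.
  \item We replace two reductions by one, which is also lighter than the first
  of the two, the textbook reduction from 3-SAT to Subset Sum. In particular,
  it needs no gadget to keep truth values consistent.
\end{itemize}

{\bf Related Work.}
The closest predecessor of \citet{varshney} is
\citet[Proposition~4]{arenas}, who reduce Subset Sum to detecting bias in a
perceptron with one protected feature. \citet{bassan} use the same source
problem for feature redundancy in perceptrons. In weighted voting games, the
analogous question is whether a player can ever be pivotal, which is
NP-complete \citep{prasad,matsui}. The use of a light feature to break a tie
comes from this line of work. Packing several equations into one with
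exponential weights goes back at least to \citet{karp}, and two slack terms per
clause appear in the textbook hardness proof for Subset Sum \citep{sipser}. We
claim neither the theorem nor these devices as new. Our contribution is the
simplification: when the devices are applied directly to stumps, the rest of
the two reductions becomes unnecessary.

{\bf Organization of the Paper.}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:hardness} defines
sensitivity, gives the proof, compares it with the known route, and explains
why large leaf values are needed. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}
An input $x$ assigns a value $x_f$ to each feature $f$ in a finite set
$\mathcal{F}$. The input space is $\{0,1\}^{\mathcal{F}}$ or
$\mathbb{R}^{\mathcal{F}}$. A decision tree $T$ is a binary tree with a guard
$X_f<\tau$ at each internal node and a number at each leaf. The guards route $x$
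from the root to a leaf, whose number is $T(x)$. The depth of $T$ is the largest
number of guards on a root-to-leaf path. All constants are rationals written in
binary. Any function $h$ of a single Boolean feature $f$ is a stump, with guard
$X_f<1$ and leaves $h(0)$ and $h(1)$.

An ensemble $\E$ is a finite list of trees. Its raw score and the probability it
assigns to class 1 are
\[
  \raw(x)=\sum_{T\in\E}T(x),
  \qquad
  \E^{prob}(x)=\frac{1}{1+e^{-\raw(x)}}.
\]
The only result we quote is that 3-SAT is NP-hard \citep{cook,karp}. This is the
problem of deciding whether a conjunction of clauses, each a disjunction of at
most three literals, has a satisfying assignment.

\section{Feature Sensitivity and Hardness}
\label{sec:hardness}
We use the notion of sensitivity from \citet[Definition~3.1]{varshney}.

\begin{definition}
\label{def:sens}
Let $F\subseteq\mathcal{F}$ and $g\ge0$. A \emph{counterexample pair} for $\E$
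consists of inputs $\first,\second$ that agree outside $F$ and satisfy
$\E^{prob}(\first)\ge\frac12+g$ and $\E^{prob}(\second)\le\frac12-g$. If one
exists, $\E$ is \emph{$(g,F)$-sensitive}.
\end{definition}

No such pair exists when $g\ge1/2$. For $0\le g<1/2$, the two inequalities are
equivalent to
\begin{equation}
\label{eq:gap}
  \raw(\first)\ge\delta
  \quad\text{and}\quad
  \raw(\second)\le-\delta,
  \qquad\text{where }\delta=\ln\frac{1+2g}{1-2g}\ge0.
\end{equation}

\begin{theorem}
\label{thm:main}
For every fixed gap $0\le g<1/2$ and depth $D\ge1$, deciding
$(g,F)$-sensitivity with $|F|=1$ is NP-hard for ensembles of trees of depth $D$.
\end{theorem}

\begin{proof}
Fix an integer $c>\delta$, and let $\varphi=C_1\wedge\dots\wedge C_m$ be an
instance of 3-SAT. Take as Boolean features the variables of $\varphi$, two
slack bits $a_j,b_j$ for each clause, and a sensitive bit $z$. Let $t_j$ be the
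sum of the literals of $C_j$, reading $\neg v$ as $1-v$, and put
\begin{equation}
\label{eq:score}
  d_j=t_j-(1+a_j)-b_j\in[-3,2],
  \qquad
  R=(2z-1)+\sum_{j=1}^m4^jd_j .
\end{equation}
Written out, $R$ is a sum of at most $5m+1$ functions of one feature each
(Figure~\ref{fig:stumps}), with $O(m)$-bit values. So we can build in polynomial
time a stump ensemble $\E$ with $\raw=cR$.

\begin{claim}
$\E$ is $(g,\{z\})$-sensitive if and only if $\varphi$ is satisfiable.
\end{claim}

Under a satisfying assignment every $t_j$ lies in $\{1,2,3\}$, so the slack bits
can be chosen to make every $d_j$ zero. Then $z=1$ and $z=0$ give the scores $c$
and $-c$, which satisfy \eqref{eq:gap}.

Now let $\varphi$ be unsatisfiable, and fix any values of the features other
than $z$. Some clause is false, and its $d_j$ is negative. Let $k$ be the
largest index with $d_k\ne0$. For either value of $z$,
\[
  |R-4^kd_k|\;\le\;1+3\sum_{j=1}^{k-1}4^j\;=\;4^k-3\;<\;|4^kd_k|.
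\]
Both scores are therefore nonzero and have the sign of $d_k$, so \eqref{eq:gap}
fails. This proves the claim, and with it the case $D=1$.

For $D>1$, replace one leaf of each stump by a chain of $D-1$ guards whose
leaves all carry the old value. For real inputs, apply the same argument to the
bits $\mathbf{1}[x_f\ge1]$, which determine the score.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\small,>=stealth]
  \stump{0}{v}{0}{4^j}{literal $v$ of $C_j$}
  \stump{2.9}{v}{4^j}{0}{literal $\neg v$ of $C_j$}
  \stump{5.8}{a_j}{-4^j}{-2\cdot4^j}{first slack bit}
  \stump{8.9}{b_j}{0}{-4^j}{second slack bit}
  \stump{11.8}{z}{-1}{1}{sensitive bit}
\end{tikzpicture}
\caption{The stumps that sum to $R$. Multiplying every leaf by $c$ gives the
ensemble of Theorem~\ref{thm:main}.}
\label{fig:stumps}
\end{figure}

The proof applies unchanged if the inequalities in Definition~\ref{def:sens} are
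made strict, or if one only asks for two different labels, under any
tie-breaking rule.

{\bf Comparison with the Subset Sum route.}
\citet{varshney} turn integers $u_1,\dots,u_r$ and a target $K$ into the score
$\sum_iu_ix_i-K\pm\frac12$, where the sensitive feature picks the sign. That
step is short if the hardness of Subset Sum is granted, so we compare the two
arguments from the same starting point, 3-SAT.

The textbook reduction to Subset Sum \citep{sipser} represents a variable by two
numbers, one for each truth value. A subset might contain both or neither. To
prevent this, the reduction adds a digit for each variable, sets the target in
those digits, and proves that every solution picks exactly one number from each
pair. A second correctness proof must then relate subsets to counterexample
pairs. In \eqref{eq:score}, a variable is simply a feature, and every stump that
tests it sees the same value. The paired numbers, the variable digits, the
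consistency argument and the second reduction are all gone. Only the weighted
clause sums and the tie-breaking bit remain.

One might hope to remove the exponential weights as well. The next standard
observation shows that polynomially bounded integer leaves cannot give hardness
at depth 1 unless $\mathrm{P}=\mathrm{NP}$. It combines the grouping by feature
in \citet[Theorem~3.3]{varshney} with the usual dynamic program for Subset Sum,
and is not used in the proof above.

\begin{theorem}
\label{thm:pseudo}
Fix $0\le g<1/2$. For stump ensembles with integer leaves in $[-W,W]$, and any
$F$, $(g,F)$-sensitivity can be decided in time polynomial in $W$ and the size
of the instance.
\end{theorem}

\begin{proof}
Suppose there are $N$ stumps. For each feature $f$, let $V_f$ be the set of
values taken by the sum of the stumps that test $f$. Their thresholds cut the
line into at most $N+1$ intervals, on each of which this sum is constant, so
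$V_f$ can be listed in polynomial time. Let $S$ be the set of sums formed by
choosing one element of $V_f$ for each $f\notin F$. We compute $S$ by adding one
feature at a time and discarding duplicates. Every intermediate set consists of
integers in $[-NW,NW]$, so this takes time polynomial in $W$ and the size of the
instance. Features vary independently and scores are integers, so by
\eqref{eq:gap} the ensemble is sensitive exactly when some $s\in S$ satisfies
\[
  s+\sum_{f\in F}\max V_f\ge\lceil\delta\rceil
  \quad\text{and}\quad
  s+\sum_{f\in F}\min V_f\le-\lceil\delta\rceil .
\]
One pass through $S$ decides this.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Although one stump cannot evaluate a clause, a sum of stumps can count its true
literals. With geometric weights and a tie-breaking feature, this reduces 3-SAT
to single-feature sensitivity in one step. By Theorem~\ref{thm:pseudo}, hardness
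at depth 1 depends on the numerical precision of the leaves, which suggests
coarsely quantized stump ensembles as a model class that can be verified exactly
at scale.

\end{document}
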